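\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\renewcommand{\arraystretch}{1.2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

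\title[Splitting quantum relative entropy constraints]
{Splitting Quantum Relative Entropy Constraints:\\
a Tight Lower Bound on the Block Order of Exact Reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The solver DDS 2.0 of Karimi and Tun\c{c}el accepts eight classes of convex
constraints, including epigraphs of quantum entropy and quantum relative entropy
(QRE). A quantum entropy constraint can be split into scalar entropy constraints
and linear matrix inequalities. We prove that the order of a QRE constraint cannot
be reduced even by one. For every $n\geq2$, the epigraph of QRE on real $n$-by-$n$
matrices is not the projection of a set described by finitely many of the
following: (1) real or complex QRE constraints of order at most $n-1$;
(2) constraints of any size from the other classes implemented in DDS 2.0; and
(3) arbitrary convex sets described by polynomials and real powers. The bound
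already holds for an explicit convex function of two variables on an arbitrarily
small disc. The main new tool is a sharp inequality for $k$-by-$k$ Hermitian
matrices: when $M$ has bounded norm, the commutator
$[e^{\ii\tau M}Ke^{-\ii\tau M},A]$ grows at most like $|\tau|^{k-1}$ relative to
its size on $[-1,1]$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

We consider convex optimization problems written as
\begin{equation}\label{eq:main}
\inf_x\{\langle c,x\rangle:\ Ax+b\in D_1\oplus\cdots\oplus D_N\},
\end{equation}
where each block $D_i$ comes from a fixed list of convex sets. This is the
Domain-Driven form of Karimi and Tun\c{c}el. The list for their solver DDS 2.0
\cite{DDS} contains the epigraphs of quantum entropy and quantum relative entropy
(QRE),
\[
qe(X):=\Tr(X\ln X),\qquad qre(X,Y):=\Tr(X\ln X-X\ln Y).
\]
QRE blocks are expensive. In the experiments of \cite{DDS}, an instance with a QRE
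block of order $20$ takes $282$ seconds, and one with a quantum entropy block of
the same order takes $0.8$ seconds. A user may therefore wish to add variables and
replace a large QRE block by many smaller ones, coupled through constraints of the
other types. For $qe$, such a replacement goes all the way down to scalar blocks
(Example \ref{ex:qe}).

We show that for $qre$ no reduction is possible: \emph{every exact reformulation of
the QRE epigraph of order $n$ by the constraints implemented in DDS 2.0 contains a
QRE block of order at least $n$.} The precise statement, which allows many more
constraints, is Theorem \ref{thm:main}. It differs from the closest earlier results
in the following ways:
\begin{itemize}
\item Fawzi \cite{Fawzi} proved that $\mathbb S^3_+$ has no second-order cone
representation, and Averkov \cite{Averkov} proved that $\mathbb S^n_+$ cannot be
represented with semidefinite blocks of order $n-1$. Our theorem is the analogue
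of Averkov's for QRE. Their arguments, and the extension by Saunderson
\cite{Saunderson}, need every block to have short chains of faces. We allow
semidefinite and hyperbolic blocks of arbitrary size.
\item Fawzi and Saunderson \cite{FS} proved that the barrier DDS uses for QRE is
self-concordant and that its parameter $2n+1$ is optimal. This settles how far the
barrier of one block can be improved. It does not rule out a formulation with many
small blocks.
\item Fawzi, Saunderson and Parrilo \cite{FSP} approximate QRE by semidefinite
constraints. Our result concerns exact formulations only, and places no
restriction on their size or coefficients.
\end{itemize}

Here is the idea of the proof. We construct a function of two variables
$(\eps,\sigma)$ whose second derivative in $\sigma$ is $O(\eps^{2n+2})$. A
transcendence argument shows that, in any exact reformulation, some QRE block has a
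logarithmic term with weight at least of order $\eps$ which moves with speed at
least of order $\eps$ as $\sigma$ changes. In a block of order $k$, such a motion
forces a second derivative at least of order $\eps^{2k+3}$. Hence $k\geq n$. To
get the exponent $2k+3$, we need the optimal growth rate of commutators, given in
Theorem \ref{thm:growth}.

Section \ref{sec:form} defines the reformulations and states the lower bound.
Section \ref{sec:target} analyzes the function of two variables, and Section
\ref{sec:paths} analyzes a single QRE block. We combine the two in Section
\ref{sec:proof}. The commutator inequalities are proved in Appendix
\ref{app:growth}, and the facts we need from differential algebra in Appendix
\ref{app:der}. Appendix \ref{app:related} discusses the origins of the techniques.

\subsection{Notation}
$\mathbb S^k$ and $\HH^k$ are the real symmetric and the complex Hermitian matrices
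of order $k$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the
operator norm, and $[A,B]:=AB-BA$. Let
\[
\cD_k:=\{(X,Y)\in\HH^k_+\oplus\HH^k_+:\ \mathrm{null}(Y)\subseteq\mathrm{null}(X)\}.
\]
For $(X,Y)\in\cD_k$, write $X=\sum_i\lambda_iQ_i$ and $Y=\sum_j\mu_jP_j$, using the
distinct \emph{positive} eigenvalues and their spectral projections. Since
$\sum_jP_jQ_i=Q_i$, we have
\begin{equation}\label{eq:spec}
qre(X,Y)=-\sum_{i,j}\nu_{ij}\ell_{ij},\qquad
\nu_{ij}:=\lambda_i\|P_jQ_i\|^2,\qquad \ell_{ij}:=\ln(\mu_j/\lambda_i).
\end{equation}
The matrices $P_jQ_i$ are pairwise orthogonal in the trace inner product. With the
value $+\infty$ outside $\cD_k$, the function $qre$ is convex and lower
semicontinuous. Its epigraph is
\[
\cQ_k:=\{(t,X,Y)\in\R\oplus\cD_k:\ qre(X,Y)\leq t\}.
\]
The cone $\cQ_1$ is linearly isomorphic to the exponential cone.

\section{Exact reformulations and the lower bound}\label{sec:form}

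Let us first describe the constraints whose size we do not restrict.

\begin{definition}
A \emph{power polynomial} on $\R^p\oplus\R^q_{++}$ is a finite real linear
combination of monomials $v^\alpha u^\gamma$, where $(v,u)$ are the variables,
$\alpha\in\mathbb Z^p_+$ and $\gamma\in\R^q$. A \emph{basic set} is a finite
Boolean combination of sets $\{F\geq0\}\subseteq\R^p\oplus\R^q_{++}$, where each
$F$ is a power polynomial. A set is \emph{power-algebraic} if it is a coordinate
projection of a basic set.
\end{definition}

Power-algebraic sets include all semialgebraic sets. They are closed under finite
intersections, direct sums and affine preimages.

\begin{definition}\label{def:rep}
Let $k\geq1$. A set is \emph{$k$-representable} if it equals
\[
\{x:\ \exists z\ \text{such that}\ (x,z)\in S,\ \
\mathcal L_b(x,z)\in\cQ_k,\ \ b\in\{1,\ldots,N\}\}
\]
for some convex power-algebraic set $S$, some $N\geq0$, and some affine maps
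$\mathcal L_b$.
\end{definition}

Blocks of order less than $k$ are included, by padding with zeros. The
$k$-representable sets are closed under finite intersections, direct sums, affine
preimages and projections. Table \ref{table:dds} shows that every constraint
implemented in DDS 2.0, other than QRE, is $1$-representable.

\begin{table}[ht]
\caption{The other constraints of DDS 2.0, with the abbreviations of \cite{DDS}.}
\label{table:dds}
\begin{tabular}{|l|l|}
\hline
{\bf constraint} & {\bf representation}\\ \hline
LP, SOCP, SOCPR, SDP, QC, MN, HB, EQ & convex semialgebraic\\ \hline
GPC; TD with $|z|^p$, $-z^p$, $1/z$ & convex power-algebraic\\ \hline
TD with $-\ln z\leq t$ & $(t,1,z)\in\cQ_1$\\ \hline
TD with $e^z\leq t$ & $(-z,1,t)\in\cQ_1$\\ \hline
TD with $z\ln z\leq t$ & $(t,z,1)\in\cQ_1$\\ \hline
RE & one copy of $\cQ_1$ per term\\ \hline
QE & Example \ref{ex:qe}\\ \hline
\end{tabular}
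\end{table}

\begin{example}[see \cite{BN,CS}]\label{ex:qe}
Let $X\in\HH^m_+$. Then $qe(X)\leq t$ if and only if some vector with
$u_1\geq\cdots\geq u_m\geq0$ majorizes the eigenvalues of $X$ and satisfies
$\sum_iu_i\ln u_i\leq t$. The majorization constraint on $(u,X)$ is semidefinite
representable, and the last inequality needs $m$ copies of $\cQ_1$.
\end{example}

\begin{example}
For every real $\alpha\in(0,1)$ and matrices of every order, the hypograph of
Lieb's concave function $\Tr(X^\alpha Y^{1-\alpha})$ is power-algebraic: take the
eigenvalues and eigenvectors as extra variables. So these constraints may also be
part of $S$.
\end{example}

Now let $n\geq2$. Let $J\in\mathbb S^n$ be the adjacency matrix of the path
$1,2,\ldots,n$, and let $E_i:=e_ie_i^\top$. For $x\in\R^2$ with $\|x\|<1/5$, define
the analytic convex function
\begin{equation}\label{eq:fn}
f_n(x):=qre\big(I+x_1(J+E_1)+x_2E_n,\ \ I+x_1J+x_2E_n\big).
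\end{equation}

\begin{theorem}\label{thm:main}
Let $n\geq2$ and let $\mathcal N\subset\R^2$ be an open disc of radius at most
$1/5$ centered at the origin. The set
$\{(x,t)\in\mathcal N\oplus\R: f_n(x)\leq t\}$ is $k$-representable if and only if
$k\geq n$.
\end{theorem}

The ``if'' part is clear from \eqref{eq:fn}. By taking an affine preimage, the
``only if'' part gives the following.

\begin{corollary}
For $n\geq2$, no $(n-1)$-representable subset of
$\R\oplus\mathbb S^n\oplus\mathbb S^n$ agrees with the epigraph of $qre$ over a
neighbourhood of $(I,I)$. In particular, $\cQ_n$ is not $(n-1)$-representable, and
the class of $k$-representable sets increases strictly with $k$.
\end{corollary}

\noindent{\bf Note:} As usual for lifts \cite{GPT}, Definition \ref{def:rep} asks
for the projection itself, without taking a closure. Also, the TD constraints we
cover are those built from the six univariate functions in Table \ref{table:dds}.
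We make no claim about arbitrary univariate functions that could be added to DDS.

\section{A quantum relative entropy function of two variables}\label{sec:target}

We use the coordinates $y=(\eps,\sigma)$, and put $x(y):=(\eps,\eps\sigma)$ and
$\varphi(y):=f_n(x(y))$. From now on, a dot denotes the derivative with respect to
$\sigma$.

\begin{lemma}\label{lem:target}
There are $\eps_0,c,C>0$ such that the following hold on $(0,\eps_0)\times(0,1)$.
\begin{itemize}
\item[(a)] $\ddot\varphi\leq C\eps^{2n+2}$.
\item[(b)] $\varphi=-\sum_{j=1}^{2n}p_jm_j$, where the functions $p_j$ and
$e^{m_j}$ are analytic and algebraic over $\R(\eps,\sigma)$. Moreover,
$p_j=p_j^0+\eps p_j^1(\sigma)$, with $p_j^0$ constant and $p_j^1$ analytic on $\R$.
\item[(c)] $\sum_{j=1}^{2n}p_j^1(\sigma)\,\dot m_j(\eps,\sigma)\geq c\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_\sigma:=J+\sigma E_n$ and $g(u):=(1+u)\ln(1+u)-u=\sum_{r\geq2}c_ru^r$. Then
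\[
\varphi=\eps+\Tr\big(g(\eps J_\sigma+\eps E_1)-g(\eps J_\sigma)
-\eps E_1g'(\eps J_\sigma)\big)
=\eps+\sum_{r\geq2}c_r\eps^r\sum_W\Tr W,
\]
where $W$ runs over the words of length $r$ in the letters $J$, $\sigma E_n$, $E_1$
that contain $E_1$ at least twice. A word contributes to $\ddot\varphi$ only if it
also contains $\sigma E_n$ at least twice. Read cyclically, such a word has a run of
$J$'s from an $E_1$ to an $E_n$, and another from an $E_n$ to an $E_1$. Since
$e_1^\top J^je_n=0$ for $0\leq j<n-1$, its trace is zero unless
$r\geq4+2(n-1)$. There are at most $3^r$ words of length $r$ and each letter has
operator norm at most $2$, so (a) follows.

The matrices $J_\sigma$ and $J_\sigma+E_1$ are tridiagonal with nonzero
off-diagonal entries. So their respective eigenvalues $\theta_j(\sigma)$ and
$\alpha_j(\sigma)$ are simple, and are analytic algebraic functions on $\R$. A unit
eigenvector $u_j$ of $J_\sigma$ has nonzero first and last entries, so
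$\pi_j:=(e_1^\top u_j)^2>0$ and $\dot\theta_j=(e_n^\top u_j)^2>0$. Part (b) holds
with
\begin{align*}
m_j&:=\ln(1+\eps\theta_j), & p_j&:=1+\eps(\theta_j+\pi_j),\\
m_{n+j}&:=\ln(1+\eps\alpha_j), & p_{n+j}&:=-1-\eps\alpha_j,
\qquad j\in\{1,\ldots,n\}.
\end{align*}
As $n\geq2$, we have $\sum_j\alpha_j^2-\sum_j\theta_j^2=1+2(J_\sigma)_{11}=1$, and
so $\sum_j\alpha_j\dot\alpha_j=\sum_j\theta_j\dot\theta_j$. Therefore the sum in
(c) equals $\eps\sum_j\pi_j\dot\theta_j+O(\eps^2)$, uniformly for
$\sigma\in[0,1]$.
\end{proof}

\section{Paths in a quantum relative entropy block}\label{sec:paths}

A \emph{regular path} is a map $\sigma\mapsto(X,Y)\in\cD_k$ on an open interval,
along which the numbers of distinct positive eigenvalues are constant and all of
$\lambda_i,\mu_j,Q_i,P_j$ are analytic. The matrices may be singular and their
ranges may move. In this section, we bound the motion of the numbers $\ell_{ij}$
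in terms of the convexity of $qre$ along the path. The constants must not depend
on condition numbers or spectral gaps, since a reformulation gives us no control
over these.

\subsection{The energy of a path}
Let $Q:=\sum_iQ_i$ and $\delta_{ij}:=\mu_j/\lambda_i$. We define
\begin{equation}\label{eq:energy}
Z(s):=\sum_{i,j}\frac{P_jQ_i}{\delta_{ij}+s},\qquad
\cE:=\int_0^\infty\|Y^{1/2}\dot Z(s)Q\|^2\,ds .
\end{equation}
Fix $\sigma$, and let the subscript $h$ mean evaluation at $\sigma+h$. Let
$(\bar X,\bar Y)$ be the midpoint of $(X,Y)$ and $(X_h,Y_h)$, and put
\[
\Gamma(h):=\tfrac12qre(X,Y)+\tfrac12qre(X_h,Y_h)-qre(\bar X,\bar Y)\geq0.
\]

\begin{lemma}\label{lem:energy}
If $\Gamma(h)\leq\frac14\kappa h^2+o(h^2)$ as $h\to0$, then $\cE\leq\kappa$.
\end{lemma}

\begin{proof}
We use a variational formula of Kosaki's type \cite{Kosaki}. For $s>0$, let
\[
q_s(W;X,Y):=2\,\mathrm{Re}\Tr(WX)-\|Y^{1/2}W\|^2-s\|WX^{1/2}\|^2,
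\]
which is linear in $(X,Y)$. The matrix $Z=Z(s)$ satisfies $YZ+sZX=X$. Hence
$q_s(Z;X,Y)=\sum_{i,j}\nu_{ij}/(\delta_{ij}+s)$, and
\begin{gather*}
q_s(Z;X,Y)-q_s(Z+W;X,Y)=\|Y^{1/2}W\|^2+s\|WX^{1/2}\|^2,\\
qre(X,Y)=\int_0^\infty\Big(q_s(Z;X,Y)-\frac{\Tr X}{1+s}\Big)ds .
\end{gather*}
Let $\bar Z$ be the matrix \eqref{eq:energy} of $(\bar X,\bar Y)$, and put
$W_1:=\bar Z-Z$ and $W_2:=\bar Z-Z_h$. The two identities give
\begin{equation}\label{eq:gap}
2\Gamma(h)=\int_0^\infty\Big(\|Y^{1/2}W_1\|^2+s\|W_1X^{1/2}\|^2
+\|Y_h^{1/2}W_2\|^2+s\|W_2X_h^{1/2}\|^2\Big)ds.
\end{equation}
Let us fix a compact interval in $(0,\infty)$ and take $L^2$ norms over $s$ in this
interval. By \eqref{eq:gap}, $Y_h^{1/2}W_2=O(h)$ and $W_2Q_h=O(h)$. Also
$W_2=O(1)$, because $\|Z(s)\|\leq\sqrt k/s$ for every pair in $\cD_k$. Since
$Y^{1/2}-Y_h^{1/2}$ and $Q-Q_h$ are $O(h)$, we get
$Y^{1/2}W_2Q=Y_h^{1/2}W_2Q_h+O(h^2)$. Using $W_1-W_2=h\dot Z+O(h^2)$, we obtain
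\[
|h|\,\|Y^{1/2}\dot ZQ\|_{L^2}\leq\|Y^{1/2}W_1\|_{L^2}+\|Y_h^{1/2}W_2\|_{L^2}+O(h^2)
\leq2\sqrt{\Gamma(h)}+O(h^2).
\]
Divide by $|h|$, let $h\to0$, and then let the interval increase to $(0,\infty)$.
\end{proof}

\subsection{Growth of commutators}
We will often use a standard Bernstein-type inequality. Suppose that a matrix
function $u(\tau)$ solves $\prod_{j=1}^m(\frac{d}{d\tau}-\ii\omega_j)u=0$, where
$|\omega_j|\leq R$. Then, on every compact interval of length at least $1$,
\begin{equation}\label{eq:bern}
\max\|u'\|\leq C\max\|u\|,
\end{equation}
where $C$ depends only on $m$, $R$ and the size of the matrix. Indeed, it is enough
to consider $[0,1]$. There the ratio of the two maxima is a continuous function of
$\omega$ and of the normalized initial data, and these range over a compact set.

\begin{theorem}\label{thm:growth}
Let $M,K\in\HH^k$ with $\|M\|_2\leq R$, and let
$K(\tau):=e^{\ii\tau M}Ke^{-\ii\tau M}$. For all $A\in\CC^{k\times k}$ and
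$\tau\in\R$,
\[
\|[K(\tau),A]\|\leq C(1+|\tau|)^{k-1}\max_{|u|\leq1}\|[K(u),A]\|,
\]
where $C$ depends only on $k$ and $R$.
\end{theorem}

\begin{example}
The exponent is optimal for every $k\geq2$. Take $K=E_1$, $A=E_k$, and $M=\eps J$
with $J$ of order $k$. Then $\|[K(\tau),A]\|$ has exact order $|\eps\tau|^{k-1}$ as
long as $|\eps\tau|$ is small.
\end{example}

\begin{corollary}\label{cor:growth}
Let $M,A\in\HH^p$ and $L,B\in\HH^q$, with $\|M\|_2,\|L\|_2\leq R$. Let
$U=V_1^*V_2$, where $V_1\in\CC^{k\times p}$ and $V_2\in\CC^{k\times q}$ have
orthonormal columns. Then
\[
E_U(\tau):=e^{\ii\tau M}Ae^{-\ii\tau M}\,U-U\,e^{\ii\tau L}Be^{-\ii\tau L}
\]
satisfies $\|E_U(\tau)\|\leq C(1+|\tau|)^{k}\max_{|u|\leq1}\|E_U(u)\|$, where $C$
depends only on $k$ and $R$.
\end{corollary}

Both statements are proved in Appendix \ref{app:growth}.

\subsection{Motion of the eigenvalue ratios}
Fix a pair of indices $(i_0,j_0)$. A \emph{window} around it is a triple
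$(R,\cI,\cJ)$ with $R\in\{1,4,\ldots,4^{2k}\}$ such that
\begin{itemize}
\item $|\ln(\lambda_i/\lambda_{i_0})|$ is at most $R$ for $i\in\cI$, and greater
than $4R$ for $i\notin\cI$;
\item $|\ln(\mu_j/\mu_{j_0})|$ is at most $R$ for $j\in\cJ$, and greater than $4R$
for $j\notin\cJ$.
\end{itemize}
A window exists at every point, since the $2k+1$ intervals $(R,4R]$ are disjoint.

\begin{proposition}\label{prop:motion}
Consider a regular path in $\cD_k$ along which one window around $(i_0,j_0)$ is
valid throughout. Let $0<d\leq1$, and assume that
$|\ell_{i_0j_0}(\sigma_1)-\ell_{ij}(\sigma_2)|\geq d$ for all $i,j$. Then
\[
\|P_{j_0}(\sigma_1)Q_{i_0}(\sigma_1)\|\leq\frac{C}{d^{\,k+1}}
\left|\int_{\sigma_1}^{\sigma_2}\sqrt{\cE/\lambda_{i_0}}\ d\sigma\right|,
\]
where $C$ depends only on $k$.
\end{proposition}

\begin{proof}
All constants in this proof depend only on $k$. Let
$P_\cJ:=\sum_{j\in\cJ}P_j$, $Q_\cI:=\sum_{i\in\cI}Q_i$,
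$\eta:=\sqrt{\cE/\lambda_{i_0}}$, and
\[
G(\tau):=\sum_{i\in\cI,\,j\in\cJ}e^{\ii\tau\ell_{ij}}P_jQ_i .
\]
We claim that at every point $\bar\sigma$ of the path,
\begin{equation}\label{eq:G}
\|P_\cJ\dot G(\tau)Q_\cI\|\leq C(1+|\tau|)^{k+1}\eta,\qquad\tau\in\R.
\end{equation}
Multiplying $Y$ by a positive constant leaves $\cE$ unchanged and multiplies
$G(\tau)$ by a number of modulus one that does not depend on $\sigma$. So we may
assume that $\mu_{j_0}=\lambda_{i_0}$ at $\bar\sigma$.

\smallskip
\noindent\emph{The case $|\tau|\leq1$.}
Let $\Psi(s):=P_\cJ\dot Z(s)Q_\cI$ at $\bar\sigma$. Since
$\mu_j\geq e^{-R}\lambda_{i_0}$ for $j\in\cJ$, we have
$\|\Psi\|_{L^2[0,1]}\leq C\eta$. By the product rule, the terms of $Z$ with
$i\notin\cI$ and $j\notin\cJ$ contribute nothing to $\Psi$. Of the remaining terms,
those with both indices in the window have $|\ell_{ij}|\leq2R$, and the others have
$|\ell_{ij}|>3R$. Let
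\[
\varrho(s):=\prod\Big(\frac{s+\delta_{ij}}{1+\delta_{ij}}\Big)^2,
\]
with the product over these remaining terms. Then $\varrho\Psi$ is a polynomial of
degree at most $2k^2$, and $|\varrho|\leq1$ on $[0,1]$. Let $\mathcal C$ be the
circle with diameter $[-e^{5R/2},-e^{-5R/2}]$. On $\mathcal C$, $|\varrho|$ is
bounded below by a positive constant. Equivalence of norms on polynomials of
bounded degree gives $\|\Psi\|\leq C\eta$ on $\mathcal C$. The circle encloses
exactly the poles with both indices in the window, so
\[
P_\cJ\dot G(\tau)Q_\cI=\frac1{2\pi\ii}\oint_{\mathcal C}(-s)^{\ii\tau}\Psi(s)\,ds.
\]
This proves \eqref{eq:G} for $|\tau|\leq1$.

\smallskip
\noindent\emph{The general case.}
Near $\bar\sigma$, choose smooth matrices $V_1(\sigma)$ and $V_2(\sigma)$ whose
columns are orthonormal bases for the ranges of $P_\cJ$ and $Q_\cI$. After
multiplying them on the right by suitable unitary matrices, we have
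$V_1^*\dot V_1=0$ and $V_2^*\dot V_2=0$ at $\bar\sigma$. Put
\[
M:=\ln\big(V_1^*YV_1/\lambda_{i_0}(\bar\sigma)\big),\qquad
L:=\ln\big(V_2^*XV_2/\lambda_{i_0}(\bar\sigma)\big),\qquad U:=V_1^*V_2.
\]
Then $G(\tau)=V_1e^{\ii\tau M}Ue^{-\ii\tau L}V_2^*$, and $\|M\|_2,\|L\|_2\leq R$ at
$\bar\sigma$. By Duhamel's formula, at $\bar\sigma$ we have
\[
V_1^*\dot G(\tau)V_2=e^{\ii\tau M}F(\tau)e^{-\ii\tau L},\qquad
F(\tau):=\dot U+\ii\int_0^\tau E_U(-u)\,du,
\]
where $E_U$ is defined as in Corollary \ref{cor:growth} with $A=\dot M$ and
$B=\dot L$. The first case shows that $\|F\|\leq C\eta$ on $[-1,1]$. The function
$F'$ is an exponential sum with at most $2k^2$ frequencies, all in $[-2R,2R]$. So
\eqref{eq:bern} applies to $F$ and gives $\|E_U\|\leq C\eta$ on $[-1,1]$. Corollary
\ref{cor:growth} and one integration now yield \eqref{eq:G}.

\smallskip
To finish the proof, fix a smooth function $\phi_0$ supported in $(-1,1)$ with
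$\phi_0(0)=1$, and write
\[
\phi(\ell):=\phi_0\Big(\frac{\ell-\ell_{i_0j_0}(\sigma_1)}d\Big)
=\int_\R\hat\phi(\tau)e^{\ii\tau\ell}d\tau .
\]
By scaling, $\int|\hat\phi(\tau)|(1+|\tau|)^{k+1}d\tau\leq Cd^{-k-1}$. Consider
\[
G_\phi:=\int_\R\hat\phi(\tau)G(\tau)\,d\tau
=\sum_{i\in\cI,\,j\in\cJ}\phi(\ell_{ij})P_jQ_i .
\]
Since $G_\phi=P_\cJ G_\phi Q_\cI$, the derivative of the locally Lipschitz function
$\sigma\mapsto\|G_\phi\|$ is, almost everywhere, at most
$\|P_\cJ\dot G_\phi Q_\cI\|\leq Cd^{-k-1}\eta$ in absolute value. At $\sigma_2$ we
have $G_\phi=0$. At $\sigma_1$ we have $\|G_\phi\|\geq\|P_{j_0}Q_{i_0}\|$, by the
orthogonality of the terms. Integrating in $\sigma$ gives the result.
\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

Assume that the set in Theorem \ref{thm:main} is $k$-representable, and write
$f:=f_n$. Our goal is to show that $k\geq n$. In this section, the positive
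constants $c$ and $C$ may depend on the representation, but not on
$y=(\eps,\sigma)$.

\subsection{Multipliers and analytic selections}
Let $z$ be the vector of all variables, including $x$, $t$, and a triple
$(t_b,X_b,Y_b)$ for each QRE block. We put the affine relations among them, and the
conditions $x\in\mathcal N$ and $(X_b,Y_b)\in\cD_k$, into $S$. The feasible region
becomes
\[
\mathcal F=\{z\in S:\ g_b(z)\leq0\ \ \forall b\},\qquad g_b(z):=qre(X_b,Y_b)-t_b,
\]
where every $g_b$ is convex and finite on $S$.

We may assume the Slater condition. To see this, intersect $S$ with the affine hull
of $\mathcal F$ and take $z^0$ in the relative interior of $\mathcal F$. Suppose
that $g_b(z^0)=0$. By convexity, $g_b=0$ on $\mathcal F$. For $z\in S$, the ranges
of $X_b$ and $Y_b$ are constant on the open segment between $z^0$ and $z$, so $g_b$
is analytic there. It vanishes near $z^0$, and hence on the whole open segment.
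Lower semicontinuity gives $g_b(z)\leq0$. Thus the $b$th constraint is redundant,
and we delete it.

For every $y$ with $x(y)\in\mathcal N$, choose $z(y)\in\mathcal F$ which projects to
$(x(y),\varphi(y))$. This point minimizes $t-f'(x(y))[x]$ over $\mathcal F$. By
\cite[Theorem 28.2]{Rock}, there are multipliers $\beta_b(y)\geq0$ such that
\begin{equation}\label{eq:lagr}
t-\varphi(y)-f'(x(y))[x-x(y)]+\sum_b\beta_b(y)g_b(z)\geq0,\qquad\forall z\in S,
\end{equation}
with $\beta_b(y)g_b(z(y))=0$ for every $b$.

All our sets and functions are definable in the o-minimal structure
$\R_{\mathrm{an},\exp}$ \cite{DM}. By definable choice \cite[Chapter 6]{Dries}, we
can take $z(y)$ and $\beta_b(y)$ to be definable. Let us call
$(0,\eps_0)\times\Sigma$ a \emph{strip} if $\eps_0>0$ and $\Sigma\subseteq(0,1)$ is a
nonempty open interval. We will use the following consequence of analytic cell
decomposition \cite{DM}:
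\begin{quote}
Given finitely many definable functions on a strip and finitely many definable
subsets of it, there is a smaller strip on which the functions are analytic, and
which is contained in or disjoint from each subset.
\end{quote}
Indeed, decompose with $\sigma$ as the first coordinate. The lowest open cell of
the strip over an open interval has the form $\{0<\eps<h(\sigma)\}$ with $h$
positive and continuous, so it contains a strip. We refer to this step as
\emph{shrinking}.

By shrinking, we get a strip $\Omega$ on which Lemma \ref{lem:target} holds, each
$\beta_b$ is either positive or identically zero, and $z$, $\beta_b$, and the
spectral data $\lambda_i,\mu_j,Q_i,P_j$ of every block are analytic (with constant
numbers of indices). A block with $\beta_b>0$ is called \emph{active}; for such a
block, $g_b(z(y))=0$ on $\Omega$. For fixed $\eps$, each block traces a regular
path. We denote its energy by $\cE_b$ and its gap by $\Gamma_b(h)$.

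Let us substitute the midpoint of $z(\eps,\sigma)$ and $z(\eps,\sigma+h)$ in
\eqref{eq:lagr}. Since $x(y)$ is affine in $\sigma$, we get
\[
\sum_{b\ \text{active}}\beta_b\Gamma_b(h)\leq
\tfrac12\big(\varphi(\eps,\sigma+h)-\varphi-h\dot\varphi\big)
=\tfrac14\ddot\varphi\,h^2+o(h^2).
\]
By Lemmas \ref{lem:energy} and \ref{lem:target}(a), every active block satisfies
\begin{equation}\label{eq:small}
\beta_b\cE_b\leq C\eps^{2n+2}\quad\text{on }\Omega.
\end{equation}

\subsection{Matching the logarithmic terms}
Let $a=(b,i,j)$ index the terms of \eqref{eq:spec} in the active blocks. We write
$\ell_a:=\ell_{ij}$ and $w_a:=\beta_b\nu_{ij}\geq0$, which are analytic functions
on $\Omega$. Let $\cO$ be the ring of real analytic functions on $\Omega$, and let
$\FF$ be its field of fractions. The next lemma is proved in Appendix
\ref{app:der}.

\begin{lemma}\label{lem:der}
Let $\chi:\cO\to\R$ be an $\R$-linear map that vanishes on constants. There is an
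$\R$-linear derivation $\partial:\FF\to\FF$ with the following properties.
\begin{itemize}
\item[(a)] $\partial(\ln u)=\partial u/u-\chi(\ln u)$ for every positive
$u\in\cO$.
\item[(b)] Let $\hat S$ be a basic set and let $\zeta:\Omega\to\hat S$ be analytic.
For all $y$ in a dense subset of $\Omega$, the vector $(\partial\zeta)(y)$ is
defined and is tangent at $\zeta(y)$ to a smooth manifold contained in $\hat S$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:match}
For all $y,\tilde y\in\Omega$, we have
$\sum_aw_a(y)\dot\ell_a(\tilde y)=\sum_jp_j(y)\dot m_j(\tilde y)$.
\end{proposition}

\begin{proof}
Fix $\tilde y$ and apply Lemma \ref{lem:der} with $\chi(u):=\dot u(\tilde y)$. We
enlarge $z$ to a vector $\zeta$ by adding two groups of variables. The first
consists of the extra variables of a basic set that projects onto $S$. The second
consists of positive numbers $\lambda_i,\mu_j$ and Hermitian matrices $Q_i,P_j$ for
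each active block. For these, we require that $X_b=\sum_i\lambda_iQ_i$ and
$Y_b=\sum_j\mu_jP_j$, and that each of the families $\{Q_i\}$ and $\{P_j\}$
consists of pairwise orthogonal projections. All these conditions define a basic
set $\hat S$, on which $g_b$ is given by the analytic expression
$-\sum_{i,j}\nu_{ij}\ell_{ij}-t_b$ in $\zeta$. We may assume that a definable choice
$\zeta(y)\in\hat S$ extending $z(y)$ was made before $\Omega$ was fixed, so that
$\zeta$ is analytic on $\Omega$.

The left-hand side of \eqref{eq:lagr} is nonnegative on $\hat S$ and zero at
$\zeta(y)$. Also, the $t$-coordinate of $\zeta(y)$ is $\varphi(y)$. So Lemma
\ref{lem:der}(b) gives the following identity in $\FF$:
\begin{equation}\label{eq:stat}
\partial\varphi-f'(x)[\partial x]
+\sum_{b\ \text{active}}\beta_b\,g_b'(\zeta)[\partial\zeta]=0 .
\end{equation}
Let us view the elements of $\FF$ as functions of $x$. The derivations $\partial$
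and $u\mapsto u'(x)[\partial x]$ agree on $\R(x_1,x_2)=\R(\eps,\sigma)$, and hence
on all functions algebraic over this field. In particular, they agree on $p_j$ and
$e^{m_j}$. By Lemmas \ref{lem:target}(b) and \ref{lem:der}(a),
\[
\partial\varphi-f'(x)[\partial x]=\sum_jp_j\chi(m_j).
\]
Similarly, applying $\partial$ to the identity $g_b(\zeta(y))=0$ gives
\[
g_b'(\zeta)[\partial\zeta]=-\sum_{i,j}\nu_{ij}\chi(\ell_{ij}).
\]
Substituting these two equations in \eqref{eq:stat} completes the proof.
\end{proof}

\subsection{Finding a term that moves}
The weights $w_a$ may be unbounded as $\eps\to0$, and there may be cancellation in
Proposition \ref{prop:match}. We deal with both issues by passing to a basic
feasible solution of a linear system.

\begin{lemma}\label{lem:term}
After shrinking $\Omega$, there is an index $a$ such that $w_a\geq c\eps$ and
$|\dot\ell_a|\geq c\eps$ on $\Omega$.
\end{lemma}

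\begin{proof}
Let $\mathcal V$ be the finite-dimensional real vector space spanned by the
functions $\dot\ell_a$ and $\dot m_j$, and let $r$ be the number of indices $a$. By
Proposition \ref{prop:match}, $w(y)$ belongs to the polyhedron
\[
\Big\{v\in\R^r_+:\ \sum_av_a\dot\ell_a=\sum_jp_j(y)\dot m_j\ \text{ in }\mathcal V\Big\}.
\]
This polyhedron has at most $2^r$ vertices, and $w(y)$ is a convex combination of
them plus a nonnegative vector. So some vertex satisfies $v(y)\leq2^rw(y)$. The
functions $\dot\ell_a$ indexed by its support $\mathcal A$ are linearly independent.

For each $\mathcal A$, the set of points $y$ that have such a vertex with support
$\mathcal A$ is definable. By shrinking, one set $\mathcal A$ works on all of
$\Omega$. By linear independence, $v(y)$ is then a fixed linear function of $p(y)$.
Therefore, by Lemma \ref{lem:target}(b),
\[
v_a(y)=v_a^0+\eps v_a^1(\sigma),\qquad a\in\mathcal A,
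\]
with $v_a^0$ constant and $v_a^1$ analytic on $\R$. Comparing the coefficients of
$\eps$ in the equation that defines the polyhedron gives
$\sum_av_a^1(\sigma)\dot\ell_a=\sum_jp_j^1(\sigma)\dot m_j$ in $\mathcal V$. We
evaluate both sides at $(\eps,\sigma)$ and use Lemma \ref{lem:target}(c) to get
\begin{equation}\label{eq:speed}
\sum_{a\in\mathcal A}|v_a^1(\sigma)|\,|\dot\ell_a(\eps,\sigma)|\geq c\eps.
\end{equation}
The functions $v_a^1$ are bounded on $[0,1]$. On a smaller strip, each of them is
either identically zero or bounded away from zero. In the second case,
$2^rw_a\geq v_a=|v_a^0+\eps v_a^1|\geq c\eps$ for small $\eps$, whether or not
$v_a^0=0$. By \eqref{eq:speed}, at every point one of these indices also satisfies
$|\dot\ell_a|\geq c\eps$. One more shrinking makes the index independent of the
point.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}
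Let $a=(b,i_0,j_0)$ be given by Lemma \ref{lem:term}; the spectral data below
belong to block $b$. There are finitely many possible windows. So, after shrinking,
one window around $(i_0,j_0)$ is valid on all of
$\Omega=(0,\eps_0)\times\Sigma$. We can also assume that
$\Lambda:=\beta_b\lambda_{i_0}$ is monotone in $\sigma$. Fix a compact interval
$\Sigma_0\subset\Sigma$ of positive length.

Fix a small $\eps$, and let $\sigma_2$ be an endpoint of $\Sigma_0$ at which
$\Lambda$ is largest. By Lemma \ref{lem:term}, $\ell_a$ maps $\Sigma_0$ onto an
interval of length at least $c\eps$. There are at most $k^2$ numbers
$\ell_{ij}(\sigma_2)$. Hence, for some $\sigma_1\in\Sigma_0$, the value
$\ell_a(\sigma_1)$ is at distance at least $d:=c\eps/(4k^2)$ from all of them.
Between $\sigma_1$ and $\sigma_2$, inequality \eqref{eq:small} and monotonicity give
\[
\frac{\cE_b}{\lambda_{i_0}}\leq\frac{C\eps^{2n+2}}{\Lambda(\sigma_1)} .
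\]
Now Proposition \ref{prop:motion} implies
\[
c\eps\leq w_a(\eps,\sigma_1)
=\Lambda(\sigma_1)\,\|P_{j_0}(\sigma_1)Q_{i_0}(\sigma_1)\|^2
\leq Cd^{-2k-2}\eps^{2n+2}\leq C\eps^{2(n-k)} .
\]
Letting $\eps\to0$, we get $2(n-k)\leq1$. Since $n$ and $k$ are integers,
$k\geq n$.\qed

\begin{thebibliography}{99}

\bibitem{Averkov} G.~Averkov, \emph{Optimal size of linear matrix inequalities in
semidefinite approaches to polynomial optimization}, SIAM J. Appl. Algebra Geom.,
3 (2019), pp.~128--151.

\bibitem{Ax} J.~Ax, \emph{On Schanuel's conjectures}, Ann. of Math., 93 (1971),
pp.~252--268.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, \emph{Lectures on Modern Convex
Optimization}, SIAM, 2001.

\bibitem{CV} E.~A. Carlen and A.~Vershynina, \emph{Recovery map stability for the
data processing inequality}, J. Phys. A, 53 (2020), 035204.

\bibitem{CS} V.~Chandrasekaran and P.~Shah, \emph{Relative entropy optimization and
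its applications}, Math. Program., 161 (2017), pp.~1--32.

\bibitem{Dries} L.~van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{DM} L.~van den Dries and C.~Miller, \emph{On the real exponential field
with restricted analytic functions}, Israel J. Math., 85 (1994), pp.~19--56.

\bibitem{Fawzi} H.~Fawzi, \emph{On representing the positive semidefinite cone
using the second-order cone}, Math. Program., 175 (2019), pp.~109--118.

\bibitem{FS} H.~Fawzi and J.~Saunderson, \emph{Optimal self-concordant barriers for
quantum relative entropies}, SIAM J. Optim., 33 (2023); arXiv:2205.04581.

\bibitem{FSP} H.~Fawzi, J.~Saunderson, and P.~A. Parrilo, \emph{Semidefinite
approximations of the matrix logarithm}, Found. Comput. Math., 19 (2019),
pp.~259--296.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas, \emph{Lifts of convex
sets and cone factorizations}, Math. Oper. Res., 38 (2013), pp.~248--264.

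\bibitem{JR} A.~Jen\v{c}ov\'a and M.~B. Ruskai, \emph{A unified treatment of
convexity of relative entropy and related trace functions, with conditions for
equality}, Rev. Math. Phys., 22 (2010), pp.~1099--1121.

\bibitem{DDS} M.~Karimi and L.~Tun\c{c}el, \emph{Domain-Driven Solver (DDS) Version
2.0: a MATLAB-based software package for convex optimization problems in
Domain-Driven form}, arXiv:1908.03075.

\bibitem{Kosaki} H.~Kosaki, \emph{Relative entropy of states: a variational
expression}, J. Operator Theory, 16 (1986), pp.~335--348.

\bibitem{Nazarov} F.~L. Nazarov, \emph{Local estimates for exponential polynomials
and their applications to inequalities of the uncertainty principle type},
St. Petersburg Math. J., 5 (1994), pp.~663--717.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{Rosenlicht} M.~Rosenlicht, \emph{On Liouville's theory of elementary
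functions}, Pacific J. Math., 65 (1976), pp.~485--492.

\bibitem{Saunderson} J.~Saunderson, \emph{Limitations on the expressive power of
convex cones without long chains of faces}, SIAM J. Optim., 30 (2020);
arXiv:1902.06401.

\bibitem{Wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of
the ordered field of real numbers by restricted Pfaffian functions and the
exponential function}, J. Amer. Math. Soc., 9 (1996), pp.~1051--1094.

\end{thebibliography}

\appendix

\section{Proofs of the commutator inequalities}\label{app:growth}

In this appendix, constants depend only on $k$ and $R$. If $G$ is Hermitian and
$\psi:\R\to\R$ is Lipschitz, then
\begin{equation}\label{eq:lip}
\|[\psi(G),A]\|\leq\mathrm{Lip}(\psi)\,\|[G,A]\|,\qquad\forall A\in\CC^{k\times k},
\end{equation}
as we can see entry by entry in an eigenbasis of $G$.

\subsection{Enlarging a matrix algebra}
By an \emph{algebra} we mean a $*$-subalgebra $\cB\subseteq\CC^{k\times k}$ that
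contains $I$. It is isomorphic to a direct sum of full matrix algebras of some
orders $d_\alpha$, with $\sum_\alpha d_\alpha\leq k$. It has an orthogonal basis of
matrix units $e^\alpha_{ab}$, $a,b\in\{1,\ldots,d_\alpha\}$. These satisfy
$(e^\alpha_{ab})^*=e^\alpha_{ba}$, $e^\alpha_{ab}e^\alpha_{bc}=e^\alpha_{ac}$, and
$\sum_{\alpha,a}e^\alpha_{aa}=I$, and all their other products are zero. Let
$\Pi_\cB$ be the orthogonal projection onto $\cB$; it maps Hermitian matrices to
Hermitian matrices. We define
\[
\rho(\cB):=\sum_\alpha(d_\alpha-1)\leq k-1,\qquad
|A|_\cB:=\max\{\|[G,A]\|:\ G\in\cB,\ \|G\|\leq1\}.
\]
The bound on $\rho$ is the source of the exponent in Theorem \ref{thm:growth}.

\begin{lemma}\label{lem:step}
Let $H=\ii[M,G]$, where $M\in\HH^k$ and $G\in\cB\cap\HH^k$. Put
$H^\perp:=H-\Pi_\cB H$ and assume that $H^\perp\neq0$. Then there is an algebra
$\cB^+\supseteq\cB$ with $\rho(\cB^+)>\rho(\cB)$ such that
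\[
|A|_{\cB^+}\leq C\Big(|A|_\cB+\frac{\|[H^\perp,A]\|}{\|H^\perp\|}\Big),
\qquad\forall A\in\CC^{k\times k},
\]
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
By scaling $G$, we may assume that $\|H^\perp\|=1$. Let us call a matrix $W$
\emph{controlled} if $\|W\|\leq C$ and
$\|[W,A]\|\leq C(|A|_\cB+\|[H^\perp,A]\|)$ for all $A$. The matrix units of $\cB$
and $H^\perp$ are controlled. By the product rule for commutators, so are sums and
products of a bounded number of controlled matrices, with a larger $C$. It is
enough to find $\cB^+$ whose matrix units are controlled.

The squared norms of the at most $k^2$ matrices $e^\alpha_{1a}H^\perp e^\beta_{b1}$
add up to $1$. So one of them, say $W$, satisfies $1/k\leq\|W\|\leq1$. Both $W$ and
$W^*$ are controlled.

\smallskip
\noindent\emph{Case $\alpha=\beta$.} Let $e:=e^\alpha_{11}$. Since $H^\perp$ is
orthogonal to $\cB$, we have $\Tr W=0$. We claim that $d_\alpha\geq2$. Otherwise,
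every $B\in\cB$ satisfies $Be=eB\in\CC e$. Then $eHe=0$, and $W=-e(\Pi_\cB H)e$ is a
traceless multiple of $e$. This contradicts $W\neq0$.

One of the Hermitian matrices $(W+W^*)/2$ and $(W-W^*)/(2\ii)$, say $W_0$, has norm
at least $1/(2k)$. It is traceless, so two consecutive eigenvalues of its
restriction to the range of $e$ differ by at least a positive constant. This gives
a gap in the spectrum of $W_0+2e$. Let $P$ be the spectral projection of $W_0+2e$
for the eigenvalues above the gap. Then $P\preceq e$, $P\notin\{0,e\}$, and $P$ is
controlled by \eqref{eq:lip}. We replace the summand $\alpha$ by two summands, with
matrix units
\[
e^\alpha_{a1}Pe^\alpha_{1b}\qquad\text{and}\qquad e^\alpha_{a1}(e-P)e^\alpha_{1b}.
\]
This increases $\rho$ by $d_\alpha-1\geq1$.

\smallskip
\noindent\emph{Case $\alpha\neq\beta$.} In the ordered list that consists of $0$
and the singular values of $W$, two consecutive entries differ by at least a
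positive constant. Replace the singular values above this gap by $1$ and the others
by $0$. We get a nonzero partial isometry $V=e^\alpha_{11}Ve^\beta_{11}$. The matrix
$V+V^*$ is an odd function of $W+W^*$ with a bounded Lipschitz constant. So it is
controlled, and so are $V=e^\alpha_{11}(V+V^*)$ and $V^*$. The $d_\alpha+d_\beta$
matrices
\[
v_a:=e^\alpha_{a1}VV^*,\qquad v_{d_\alpha+b}:=e^\beta_{b1}V^*
\]
are partial isometries with the same initial projection $VV^*$ and with pairwise
orthogonal ranges. Hence the products $v_av_{a'}^*$ are matrix units of order
$d_\alpha+d_\beta$. We replace the summands $\alpha$ and $\beta$ by this new
summand, together with the summands with units
\[
e^\alpha_{a1}(e^\alpha_{11}-VV^*)e^\alpha_{1b}\qquad\text{and}\qquad
e^\beta_{a1}(e^\beta_{11}-V^*V)e^\beta_{1b},
\]
each of which is omitted if it is zero. The new algebra contains $\cB$, and $\rho$
increases by at least $1$.
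\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}
Let $\kappa_1>\cdots>\kappa_m$ be the distinct eigenvalues of $K$, and let $K_r$ be
the spectral projection for the first $r$ of them. Then
$K=\kappa_mI+\sum_{r<m}(\kappa_r-\kappa_{r+1})K_r$, and each term of the sum is a
$1$-Lipschitz function of $K$. By \eqref{eq:lip}, it is enough to prove the theorem
when $K$ is a projection different from $0$ and $I$.

Let $\ad:=\ii[M,\cdot\,]$, so that $K'(\tau)=\ad K(\tau)$, and define
$N(A):=\max_{|u|\leq1}\|[K(u),A]\|$. The Jacobi identity reads
\begin{equation}\label{eq:jacobi}
\ad[G,A]=[\ad G,A]+[G,\ad A].
\end{equation}
Taking $G=K(u)$ and applying \eqref{eq:bern} to $[K(u),A]$, we get
\begin{equation}\label{eq:N}
N(\ad A)\leq CN(A).
\end{equation}

Fix $T\geq1$. We construct algebras $\cB_0\subset\cB_1\subset\cdots$, which may
depend on $T$. Put $\cB_{-1}:=\{0\}$, $\Pi_i:=\Pi_{\cB_i}$, and
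\[
\gamma_i:=\max_{|\tau|\leq T}\dist(K(\tau),\cB_{i-1}),
\]
so that $\gamma_0\geq\gamma_1\geq\cdots$. The algebras will satisfy
\begin{equation}\label{eq:ind}
\rho(\cB_i)\geq i,\qquad\gamma_i|A|_{\cB_i}\leq CT^iN(A),\quad\forall A.
\end{equation}
For $i=0$, this holds with $\cB_0:=\mathrm{span}\{K,I\}$.

Assume that $\cB_0,\ldots,\cB_i$ are constructed. Let $B$ be any matrix such that
\begin{equation}\label{eq:close}
\dist(B,\cB_{j-1})\leq C\gamma_j,\qquad j\in\{0,\ldots,i\}.
\end{equation}
In the sum $\Pi_iB=\sum_{j=0}^i(\Pi_j-\Pi_{j-1})B$, the $j$th term lies in $\cB_j$
and has norm at most $C\gamma_j$. So \eqref{eq:ind} gives
\begin{equation}\label{eq:tele}
\|[\Pi_iB,A]\|\leq CT^iN(A),\qquad\forall A.
\end{equation}
This applies to $B=K(\tau)$ whenever $|\tau|\leq T$. If $\gamma_{i+1}=0$, then
$\Pi_iK(\tau)=K(\tau)$, and since $i\leq\rho(\cB_i)\leq k-1$, we have
\begin{equation}\label{eq:done}
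\max_{|\tau|\leq T}\|[K(\tau),A]\|\leq CT^{k-1}N(A).
\end{equation}

Now assume that $\gamma_{i+1}>0$. Let $K^\perp(\tau):=K(\tau)-\Pi_iK(\tau)$, and
note that $K^\perp(0)=0$. The operator $\ad$ is skew-adjoint, so
\[
\Big|\frac d{d\tau}\|K^\perp\|^2\Big|
=2\big|\mathrm{Re}\langle K^\perp,\ad\Pi_iK(\tau)\rangle\big|
\leq2\|K^\perp\|\dist(\ad\Pi_iK(\tau),\cB_i).
\]
Therefore there is $\bar\tau\in[-T,T]$ such that, with $G:=\Pi_iK(\bar\tau)$,
$H:=\ad G$, and $H^\perp:=H-\Pi_iH$, we have
\begin{equation}\label{eq:Hbig}
\|H^\perp\|\geq\gamma_{i+1}/T.
\end{equation}
We bound $[H,A]$ and $[\Pi_iH,A]$ separately. By \eqref{eq:tele}, we have
$\|[G,A]\|\leq CT^iN(A)$ for all $A$. Then \eqref{eq:jacobi} and \eqref{eq:N} give
$\|[H,A]\|\leq CT^iN(A)$.

Next, let $0\leq j\leq i$. Applying \eqref{eq:bern} to
$K(\tau)-\Pi_{j-1}K(\tau)$ on $[-T,T]$ gives
$\dist(K'(\bar\tau),\cB_{j-1})\leq C\gamma_j$. We also have
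\[
\|H-K'(\bar\tau)\|=\|\ad K^\perp(\bar\tau)\|\leq C\gamma_{i+1}\leq C\gamma_j.
\]
So $B=H$ satisfies \eqref{eq:close}, and \eqref{eq:tele} bounds $[\Pi_iH,A]$.
Altogether, $\|[H^\perp,A]\|\leq CT^iN(A)$.

Let $\cB_{i+1}$ be the algebra that Lemma \ref{lem:step} gives for $\cB_i$ and $H$.
Then $\rho(\cB_{i+1})\geq i+1$, and by \eqref{eq:Hbig},
\[
\gamma_{i+1}|A|_{\cB_{i+1}}\leq C\big(\gamma_i|A|_{\cB_i}+T\|[H^\perp,A]\|\big)
\leq CT^{i+1}N(A).
\]
This is \eqref{eq:ind} for $i+1$. Since $\rho\leq k-1$, the construction reaches
\eqref{eq:done} after at most $k-1$ steps. In particular, the final constant depends
only on $k$ and $R$. Taking $T=1+|\tau|$ proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:growth}}
Write $A(\tau):=e^{\ii\tau M}Ae^{-\ii\tau M}$,
$B(\tau):=e^{\ii\tau L}Be^{-\ii\tau L}$, and $\eta:=\max_{[-1,1]}\|E_U\|$. We prove
the inequality for three classes of matrices $U$ in turn.

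\smallskip
\noindent\emph{The identity matrix of order at most $k$.}
With $K:=M-L$, the function $E:=A(\tau)-B(\tau)$ satisfies
\begin{equation}\label{eq:ode}
E'=\ii[L,E]+\ii[K,A(\tau)].
\end{equation}
By \eqref{eq:bern} and \eqref{eq:ode}, $\|[K,A(\tau)]\|\leq C\eta$ on $[-1,1]$. Since
$\|[K,A(\tau)]\|=\|[K(-\tau),A]\|$, Theorem \ref{thm:growth} bounds this norm by
$C(1+|\tau|)^{k-1}\eta$ for all $\tau$. The operator $\ii[L,\cdot\,]$ generates
isometries, so integrating \eqref{eq:ode} gives the desired bound.

\smallskip
\noindent\emph{A partial isometry of rank at least $p+q-k$.}
Using $U$ to identify its initial space with its range, we write
$\CC^p=\mathcal H_0\oplus\mathcal H_1$ and $\CC^q=\mathcal H_0\oplus\mathcal H_2$.
In block form,
\[
E_U(\tau)=\begin{bmatrix}A(\tau)_{00}-B(\tau)_{00}&-B(\tau)_{02}\\
A(\tau)_{10}&0\end{bmatrix}.
\]
The space $\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ has dimension at most
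$k$. On this space, we define
\[
\tilde M:=M\oplus L_{22},\quad\tilde A:=A\oplus B_{22},\qquad
\tilde L:=L\oplus M_{11},\quad\tilde B:=B\oplus A_{11},
\]
and
$\tilde E(\tau):=e^{\ii\tau\tilde M}\tilde Ae^{-\ii\tau\tilde M}
-e^{\ii\tau\tilde L}\tilde Be^{-\ii\tau\tilde L}$.
The Hermitian matrix $\tilde E(\tau)$ contains $E_U(\tau)$ as a submatrix. Its only
blocks that are not blocks of $E_U$ or $E_U^*$ are $\tilde E_{11}$ and
$\tilde E_{22}$. We have $\tilde E_{11}(0)=0$ and
\[
\tilde E_{11}'=\ii[M_{11},\tilde E_{11}]
+\ii\big(M_{10}A(\tau)_{01}-A(\tau)_{10}M_{01}\big).
\]
So $\|\tilde E_{11}\|\leq C\eta$ on $[-1,1]$, and the same holds for
$\tilde E_{22}$. Hence $\|\tilde E\|\leq C\eta$ on $[-1,1]$. The first case, applied
to $\tilde E$, gives the bound for $E_U$.

\smallskip
\noindent\emph{The general case.}
Let $s_1>\cdots>s_m$ be the distinct positive singular values of $U$, and let
$s_{m+1}:=0$. Then $U=\sum_r(s_r-s_{r+1})U_r$, where the partial isometry $U_r$ is
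obtained by replacing $s_1,\ldots,s_r$ by $1$ and the other singular values by $0$.
The ranges of $V_1$ and $V_2$ meet in dimension at least $p+q-k$. So the
contraction $U$ has at least that many singular values equal to $1$, and the second
case applies to every $U_r$. Let
$\hat U:=\left[\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\right]$. Then
\[
\|[A(\tau)\oplus B(\tau),\hat U]\|=\sqrt2\,\|E_U(\tau)\|,
\]
and $(s_r-s_{r+1})\hat U_r$ is an odd $1$-Lipschitz function of $\hat U$. By
\eqref{eq:lip}, $(s_r-s_{r+1})\|E_{U_r}\|\leq\eta$ on $[-1,1]$. Summing the bounds
from the second case over $r$ completes the proof.\qed

\section{Derivations of fields of analytic functions}\label{app:der}

Here we prove Lemma \ref{lem:der}.

\subsection{Existence of the derivation}
This is the argument of Ax \cite{Ax}. Let $\mathcal K$ be the $\FF$-vector space of
K\"ahler differentials of $\FF$ over $\R$. The $\R$-linear derivations of $\FF$ are
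the maps $u\mapsto\psi(du)$, where $\psi:\mathcal K\to\FF$ is $\FF$-linear. We use
two facts from \cite{Ax,Rosenlicht}:
\begin{itemize}
\item For every $\R$-linear derivation $D$ of $\FF$, there is an additive map
$L_D:\mathcal K\to\mathcal K$ with $L_D(u\,dv)=(Du)\,dv+u\,d(Dv)$.
\item Let $c_1,\ldots,c_r\in\R$ be linearly independent over $\mathbb Q$, and let
$u_1,\ldots,u_r\in\FF\setminus\{0\}$ and $v\in\FF$. If $\sum_jc_j\,du_j/u_j=dv$,
then every $u_j$ is algebraic over $\R$ \cite[Proposition 4]{Rosenlicht}. In our
setting, this means that $u_j$ is constant.
\end{itemize}

For $\ell\in\cO$, let $\omega(\ell):=d(e^\ell)/e^\ell-d\ell$. The map $\omega$ is
$\mathbb Q$-linear and vanishes on constants. If $D$ is one of the two partial
derivatives on $\Omega$, then $L_D\omega(\ell)=d(D\ell)-d(D\ell)=0$.

We claim that $\omega$ maps a $\mathbb Q$-basis of $\cO/\R$ to an $\FF$-linearly
independent family. Otherwise, take a shortest relation
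$\sum_ig_i\omega(\ell_i)=0$ among basis elements, with $g_1=1$. Applying $L_D$ gives
the shorter relation $\sum_i(Dg_i)\omega(\ell_i)=0$. So all $Dg_i$ vanish, and the
$g_i$ are real constants. Write $g_i=\sum_jn_{ij}c_j$, where the $n_{ij}$ are
integers and the $c_j$ are linearly independent over $\mathbb Q$. With
$u_j:=\exp(\sum_in_{ij}\ell_i)$, the relation becomes
\[
\sum_jc_j\,du_j/u_j=d\Big(\sum_ig_i\ell_i\Big).
\]
Hence every $u_j$ is constant, and so all $n_{ij}$ are zero. This contradicts
$g_1=1$.

By the claim, there is an $\FF$-linear map $\psi$ with
$\psi(\omega(\ell))=\chi(\ell)$ for all $\ell\in\cO$. The corresponding derivation
$\partial$ satisfies part (a).

\subsection{Tangent vectors to a basic set}
Let $u\in\cO$ be positive and let $\gamma\in\R$. Since $\chi$ is $\R$-linear, part
(a) gives $\partial(u^\gamma)=\gamma u^{\gamma-1}\partial u$. Therefore, every power
polynomial $F$ obeys the chain rule
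\begin{equation}\label{eq:chain}
\partial(F\circ\zeta)=F'(\zeta)[\partial\zeta].
\end{equation}

The power polynomials form a ring that is closed under partial derivatives. Let
$\mathfrak p$ be the ideal of those $F$ for which $F\circ\zeta$ is identically zero.
Choose $F_1,\ldots,F_r\in\mathfrak p$, with $r$ as large as possible, such that
some $r$-by-$r$ minor $\Delta$ of their Jacobian is not in $\mathfrak p$. (If $r=0$,
then $\Delta:=1$.) We may assume that $\Delta$ uses the first $r$ columns. For
$s>r$, we define a vector field $\xi_s$ by letting $\xi_sF$ be the minor of the
Jacobian of $(F_1,\ldots,F_r,F)$ on the columns $1,\ldots,r,s$. Then
$\xi_sF_i=0$ for $i\leq r$, and $\xi_s\mathfrak p\subseteq\mathfrak p$ by the
maximality of $r$.

Consider the points $y\in\Omega$ such that $\partial\zeta$ is defined at $y$,
$\Delta(\zeta(y))\neq0$, and $F(\zeta(y))\neq0$ for each $F\notin\mathfrak p$ that
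appears in the description of $\hat S$. By analyticity, these points are dense in
$\Omega$. For such a $y$, the equations $F_1=\cdots=F_r=0$ define an analytic
manifold $\mathcal M$ near $\zeta(y)$, and the fields $\xi_s$ form a basis of its
tangent spaces.

If $F\in\mathfrak p$, then $F$ and all its iterated derivatives along these fields
vanish at $\zeta(y)$. So $F$ vanishes on $\mathcal M$ near $\zeta(y)$. It follows
that each function in the description of $\hat S$ has constant sign on
$\mathcal M$ near $\zeta(y)$, and this part of $\mathcal M$ lies in $\hat S$.
Finally, \eqref{eq:chain} gives $F_i'(\zeta)[\partial\zeta]=0$ for $i\leq r$. Hence
$(\partial\zeta)(y)$ is tangent to $\mathcal M$, which proves part (b).\qed

\section{Comparison with some related techniques}\label{app:related}

\subsection{Lifts of convex sets}
Inequality \eqref{eq:lagr} is a Lagrangian form of the slack factorization of
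Gouveia, Parrilo and Thomas \cite{GPT}. The bounds in
\cite{Fawzi,Averkov,Saunderson} come from the zero pattern of such a factorization,
through neighborliness. The epigraph of $f_n$ has dimension three for every $n$, and
our bound comes from the order of vanishing of the slack.

\subsection{Differential algebra}
The linear independence of the forms $\omega(\ell)$ is the central step in Ax's
proof of the functional Schanuel conjecture \cite{Ax}. The construction of the
manifold $\mathcal M$ is a version of the desingularization argument of Wilkie
\cite{Wilkie}. We included both proofs to have the statements in the form we need.

\subsection{Stability of joint convexity}
Jen\v{c}ov\'a and Ruskai \cite{JR} describe the equality cases in the joint
convexity of QRE. Carlen and Vershynina \cite{CV} use resolvent integrals similar to
\eqref{eq:gap} to prove quantitative stability for the data processing inequality.
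Lemma \ref{lem:energy} follows this approach. The additional information in
Proposition \ref{prop:motion} is the dependence of the exponent on the order $k$.

\subsection{Exponential sums}
The commutator in Theorem \ref{thm:growth} is an exponential sum with up to
$k^2-k+1$ frequencies. The Tur\'an--Nazarov inequality \cite{Nazarov} therefore
gives the same statement with the exponent $k^2-k$. With that exponent, our argument
would only show that blocks of order about $\sqrt n$ are needed. The exact bound
$k\geq n$ depends on the optimal exponent $k-1$.

\end{document}
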